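\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newcommand{\N}{\mathbb{N}}
\newcommand{\pdl}{\textnormal{PDL}}
\newcommand{\spdl}{\textnormal{PDL}^{\mathrm{sc}}}
\newcommand{\Lsc}{L^{\mathrm{sc}}_R}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\true}{\mathord{\mathtt{true}}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\jump}{\mathrm{jump}}
\newcommand{\Main}{\mathrm{Main}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\ty}[1]{\mathsf{#1}}
\newcommand{\diam}[1]{\mathord{\langle#1\rangle}}
\newcommand{\bokz}[1]{\mathord{\lbrack#1\rbrack}}

\begin{document}

\begin{frontmatter}

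\title{On a Dichotomy for PDL over Mode-Bounded Multi-Stack Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Propositional Dynamic Logic (PDL) stays decidable when programs are given by
visibly pushdown automata. G\"oller and Nowotka showed that satisfiability is
$\Sigma^1_1$-complete for multi-stack visibly pushdown automata (MVPAs) with
two stacks and two phases. We locate the border between these results for all
restrictions of the following kind. One fixes a number $k$ and a family of
\emph{modes}, that is, sets of push and pop operations, and every accepted
word must split into at most $k$ segments, each within one mode. For every
family, every $k$, and every number of stacks, satisfiability is either
decidable or $\Sigma^1_1$-complete, and two explicit patterns tell which.
In particular, with any number of stacks, it is decidable for one phase, for
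boundedly many contexts, and for boundedly many phases that never push onto a
stack of smaller index than the one they pop. Decidability persists if the
bound is imposed only between a call and its return. In all hard cases, one
fixed deterministic MVPA without tests suffices besides regular programs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The modalities of Propositional Dynamic Logic (PDL) \cite{FiLa79} are indexed
by regular languages over atomic programs and tests. Regular languages cannot
describe recursion, and so one asks which further languages may be admitted
while keeping satisfiability decidable; see \cite{HKT2000} for a survey.
The single language $\{a^nba^n\mid n\geq 1\}$ is already too much
\cite{HaPnSt83}. On the other hand, L\"oding, Lutz, and Serre \cite{LLS07},
extending work of Harel and Raz \cite{HaRa93}, proved decidability for all
visibly pushdown languages \cite{AlMa04} over one partition of the alphabet.
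Later work added fixpoints \cite{BrLa21} or description logic features
\cite{Bed24} to this one-stack setting.

Concurrent recursive programs need several stacks, whose use must be restricted
if anything is to be decidable. Common restrictions bound the number of
\emph{contexts}, in which only one stack is used \cite{QaRe05}, the number of
\emph{phases}, in which only one stack is popped \cite{LaMaPa07}, or the
\emph{scope} between a call and its return \cite{LaNa11,LaNaPa14}.
La Torre, Madhusudan, and Parlato \cite{LaMaPa07} asked about the logic
$\pdl(k,n)$, whose programs are $k$-phase multi-stack visibly pushdown automata
(MVPAs) with $n$ stacks. G\"oller and Nowotka \cite{GoNo07} proved its
satisfiability problem $\Sigma^1_1$-complete for $k,n\geq 2$. Their theorem is
the closest predecessor of this article. It does not cover one phase with
several stacks, bounded contexts, or bounded scope, and we know of no
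published decidability result for PDL in these cases.

We treat phases and contexts as instances of one notion. A \emph{mode} is a set
of stack operations, and an automaton is restricted to words made of at most
$k$ segments, each within a mode from a given family. We prove that for
such restrictions there are exactly two causes of undecidability.
A \emph{comparison} lets a program fill two stacks and then pop them in any
interleaving. A \emph{loop} lets overlapping programs move data around a cycle
of stacks. Either one makes satisfiability $\Sigma^1_1$-complete, even with a
single fixed deterministic automaton. If neither is present, satisfiability is
decidable, even for nondeterministic automata with tests, and even if only the
factors between calls and their returns are restricted.

Thus $\pdl(k,n)$ with $k,n\geq1$ is decidable exactly if $k=1$ or $n=1$, and the
question of \cite{LaMaPa07} has a positive answer for any bounded number of
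contexts. For $k\geq 3$, provided that every stack can be pushed, there is a
largest decidable family up to renaming stacks: a phase that pops stack $s$ may
push onto the stacks $s,\ldots,n$. We prove both halves of the dichotomy for
arbitrary restrictions closed under subwords. In that generality a gap remains
between the two halves, and it closes for restrictions given by modes. We do not
determine the complexity of the decidable cases.

Parity games on multi-stack systems are decidable if the whole play has
boundedly many phases \cite{Seth09}, at non-elementary cost \cite{ABKS12}.
This does not settle our problem. A path in a PDL model has no such bound, and
a box speaks about all runs of an automaton, from all the worlds where the box
holds. We follow all these runs at once by a higher-order recursion scheme and
apply Ong's theorem \cite{Ong06}.

Several ingredients are borrowed. Tree models with reserved paths for diamonds
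come from \cite{HaRa93,LLS07}, and storing a return next to its call comes from
\cite{LaMaPa07}. Ordered stacks were simulated by typed terms of increasing
order in \cite{CPSW15}, and acyclicity was used for reachability in networks of
pushdown systems in \cite{ABT08}. Our lower bound for loops adapts the walk
along the diagonals of a tiling from \cite{HKT2000,GoNo07}.

Sections \ref{S Automata} and \ref{S Logic} define the automata and the logics.
Section \ref{S Hard} contains the lower bounds. Sections \ref{S Pieces} and
\ref{S Dec} prove decidability, and Section \ref{S Dichotomy} derives the
dichotomy.

\section{Mode-Bounded Multi-Stack Visibly Pushdown Automata}
\label{S Automata}

Fix $n\geq 1$ and write $[n]=\{1,\ldots,n\}$. An \emph{$n$-stack alphabet} is a
finite set $\Sigma$ partitioned into \emph{internal} letters and, for each
$s\in[n]$, nonempty sets of \emph{calls} and \emph{returns} of stack $s$.
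Pick a call $a_s$ and a return $b_s$ of each stack, and let
$\Act=\{a_s,b_s\mid s\in[n]\}$. The morphism $\act:\Sigma^*\to\Act^*$ maps
calls of $s$ to $a_s$, maps returns of $s$ to $b_s$, and erases internal
letters.

\begin{defn}[\cite{LaMaPa07}]
An \emph{MVPA} has finitely many states, some initial and some final, a finite
stack alphabet containing $\bot$, transitions $(q,d,q')$ for internal letters
$d$, and transitions $(q,d,\gamma,q')$ for the other letters. A call of $s$
pushes $\gamma\neq\bot$ onto stack $s$. A return of $s$ pops $\gamma$ from stack
$s$, where $\gamma=\bot$ means that the stack is empty and stays so.
A word is accepted if some run on it leads from an initial state with empty
stacks to a final state.
\end{defn}

An \emph{arc} of a word $w$ is a pair $i<j$ of positions such that the symbol
pushed at $i$ is popped at $j$. This depends only on the factor $w[i..j]$.
We refer to $i$ as the call of the return $j$.

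\begin{defn}
A \emph{discipline} is a nonempty set $R\subseteq\Act^*$ closed under
(scattered) subwords. A word $w$ \emph{obeys} $R$ if $\act(w)\in R$.
An arc $(i,j)$, and also its return $j$, is \emph{short} if $w[i..j]$ obeys $R$.
For an MVPA $M$, let $L_R(M)$ be the set of accepted words that obey $R$, and
let $\Lsc(M)$ be the set of accepted words all of whose arcs are short.
\end{defn}

Every discipline is regular by Higman's lemma \cite{Hig52}. Since the arcs of
one stack are nested, we have the following property.
\begin{itemize}
\item[(N)] Every call of stack $s$ strictly inside a short arc of stack $s$
begins a short arc that lies inside the given one.
\end{itemize}

\begin{defn}
A \emph{mode} is a subset of $\Act$. For a nonempty family $\Mo$ of modes and
$k\geq 1$, the discipline $R(\Mo,k)$ is the union of all $B_1^*\cdots B_k^*$
with $B_1,\ldots,B_k\in\Mo$.
\end{defn}

The \emph{phase} modes are the sets $\{b_s,a_1,\ldots,a_n\}$, the
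\emph{context} modes are the sets $\{a_s,b_s\}$, and the \emph{upward} modes
are the sets $U_s=\{b_s,a_s,a_{s+1},\ldots,a_n\}$, where $s\in[n]$.
For context modes, $\Lsc$ expresses bounded scope, in the variant that counts
all contexts between a call and its return.

\begin{defn}
A discipline $R$ has a \emph{comparison} if
$a_s^*a_t^*\{b_s,b_t\}^*\subseteq R$ for some $s\neq t$.
A \emph{transfer} is a pair $(s,t)$ with $s\neq t$ and
$\{b_s,a_t\}^*\subseteq R$. Let $s_0,s_1,\ldots$ be a periodic sequence of
stacks in which every $(s_i,s_{i+1})$ is a transfer. It is a \emph{loop} if
\[
 \{b_{s_i},a_{s_{i+1}}\}^*\,\{b_{s_{i+1}},a_{s_{i+2}}\}^*\subseteq R
 \qquad\text{for all }i,
\]
and a \emph{weak loop} if $a_{s_{i+1}}b_{s_i}a_{s_{i+2}}b_{s_{i+1}}\in R$ for
all $i$.
\end{defn}

Given a finite automaton for $R$, the existence of these patterns is decided by
testing regular inclusions and searching for a cycle in a graph on the
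transfers.

\begin{prop}\label{P Weak}
In $R(\Mo,k)$, a pair $(s,t)$ with $s\neq t$ is a transfer if and only if some
mode contains $b_s$ and $a_t$. Every weak loop of $R(\Mo,k)$ is a loop.
\end{prop}
\begin{pf}
If $(a_tb_s)^k$ is split into $k$ segments, one of them contains both letters.
This gives the first claim, and for $k\geq2$ the second follows from it.
For $k=1$, the four letters in the condition for a weak loop lie in one mode.
\qed\end{pf}

\section{Propositional Dynamic Logic over a Discipline}\label{S Logic}

Formulas are built from $\true$ and atomic propositions by $\neg$, $\vee$, and
diamonds $\diam{\chi}\varphi$. The program $\chi$ is a regular expression or an
MVPA over $\Sigma$ and finitely many \emph{tests} $\eta?$, where $\eta$ is a
previously built formula. Tests count as internal letters. We write
$\bokz{\chi}\varphi$ for $\neg\diam{\chi}\neg\varphi$.

A \emph{Kripke structure} consists of a set of worlds, a relation $\to_a$ for
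each $a\in\Sigma$, and a set of atomic propositions for each world. A test
$\eta?$ denotes the identity on the worlds satisfying $\eta$, and a word denotes
the composition of the relations of its letters. A world satisfies
$\diam{\chi}\varphi$ if some word in the language of $\chi$ leads from it to a
world satisfying $\varphi$. A formula is \emph{satisfiable} if it holds at some
world of some structure.

Regular expressions have their usual, unrestricted languages. An MVPA $M$ has
the language $L_R(M)$ in the logic $\pdl(R)$, and the language $\Lsc(M)$ in the
logic $\spdl(R)$. With the phase modes, $\pdl(R(\Mo,k))$ is the logic
$\pdl(k,n)$ of \cite{GoNo07}. As an MVPA can check that its input obeys $R$,
the logic $\pdl(R)$ translates effectively into $\spdl(R)$.

Let $J_R\subseteq\Sigma^*$ be the set of words that obey $R$ and whose first and
last positions form an arc. It equals $L_R(M)$ for a deterministic MVPA $M$
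without tests, which pushes a marker on the first letter and stops when the
marker is popped. We denote by $\pdl+J_R$ the fragment of $\pdl(R)$ in which
this is the only automaton.

We now describe satisfiability in terms of trees. Fix a formula $\varphi$ of
$\spdl(R)$. A \emph{type} is a set of subformulas of $\varphi$, including those
in tests, that respects $\true$, $\neg$, and $\vee$. Let $D$ be the set of
diamond subformulas. Let $\Delta$ consist of all letters $(\tau,a,\tau',\mu)$,
where $\tau,\tau'$ are types, $a\in\Sigma$, and $\mu\in D\cup\{0\}$ is a
\emph{mark}. This is an $n$-stack alphabet, in which each letter has the kind
of its component $a$.

Let $\psi=\diam{\chi}\eta\in D$. By a \emph{$\tau$-word} we mean a possibly empty
sequence of tests of formulas in $\tau$. A type $\tau$ \emph{settles} $\psi$ if
$\eta\in\tau$ and the language of $\chi$ contains a $\tau$-word. Let $W_\psi$ be
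the set of words
\[
 (\tau_0,d_1,\tau_1,\mu_1)(\tau_1,d_2,\tau_2,\mu_2)\cdots
 (\tau_{m-1},d_m,\tau_m,\mu_m),\qquad m\geq1,
\]
such that $\eta\in\tau_m$ and the language of $\chi$ contains a word
$z_0d_1z_1\cdots d_mz_m$ in which each $z_i$ is a $\tau_i$-word.
Let $W_\psi^-$ be the subset with $\psi\notin\tau_0$, and let $W_\psi^+$ be the
subset with marks $\psi,0,\ldots,0$.

If $\chi$ is a regular expression, these sets are effectively regular. If
$\chi$ is an MVPA, they are effectively of the form $\Lsc(M)$. Indeed, tests
affect neither the stacks nor the shortness of arcs, so their transitions can
be merged into the neighbouring ones.

\begin{prop}\label{P Tree}
For $x\in\Delta^+$ let $\tau_x$ be the third component of the last letter of
$x$. The formula $\varphi$ is satisfiable if and only if there are a type
$\tau_\varepsilon\ni\varphi$ and a nonempty prefix-closed set
$X\subseteq\Delta^*$ such that for all $x\in X$ and $\psi\in D$:
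\begin{enumerate}
\item if $xd\in X$ with $d\in\Delta$, then $d$ has first component $\tau_x$;
\item $x\notin\Delta^*W_\psi^-$, and if $\tau_x$ settles $\psi$, then
$\psi\in\tau_x$;
\item if $\psi\in\tau_x$ and $\tau_x$ does not settle $\psi$, then
$xv\in X\cap\Delta^*W_\psi^+$ for some $v$ with marks $\psi,0,\ldots,0$.
\end{enumerate}
\end{prop}
\begin{pf}
\emph{only-if:} We build $X$ in stages and map each node $x$ to a world of a
given model whose true subformulas form $\tau_x$. The root is mapped to a world
satisfying $\varphi$. For each node $x$ and each unsettled diamond
$\psi\in\tau_x$, take a witnessing path in the model and attach its copy to
$x$, with marks $\psi,0,\ldots,0$. The mark makes all these nodes new, so the
map is well defined. Conditions (1) and (3) hold by construction. Condition (2)
holds because paths of $X$ are mapped to paths of the model.

\emph{if:} Take $X$ as the set of worlds, let $x\to_a x(\tau,a,\tau',\mu)$, and
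give $x$ the propositions in $\tau_x$. We show by induction that a subformula
holds at $x$ exactly if it is in $\tau_x$. For $\psi\in D$, the induction
hypothesis says that $\psi$ holds at $x$ exactly if $\tau_x$ settles $\psi$ or
$xv\in X$ for some $v\in W_\psi$. By (2) this implies $\psi\in\tau_x$. The
converse follows from (3), since the marks show that $v$ is the only suffix of
$xv$ that can lie in $W_\psi^+$.
\qed\end{pf}

The conditions are arithmetical in $X$. Hence, for every discipline,
satisfiability of all three logics is in $\Sigma^1_1$.

\section{$\Sigma^1_1$-Completeness for Comparisons and Loops}\label{S Hard}

A \emph{recurring tiling system} consists of a finite set $T$ of tiles,
relations $H,V\subseteq T\times T$, and a tile $\gamma_0$. A \emph{solution} is
a map $\mu:\N\times\N\to T$ with $(\mu(i,j),\mu(i+1,j))\in H$ and
$(\mu(i,j),\mu(i,j+1))\in V$ for all $i,j$, and with $\mu(0,j)=\gamma_0$ for
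infinitely many $j$.

\begin{thm}[\cite{Har85}]
The existence of a solution is $\Sigma^1_1$-complete.
\end{thm}

Fix such a system. For words $u=u_0\cdots u_m$ and $v=v_0\cdots v_{m+1}$ over
$T$, write $u\vdash v$ if $(u_j,v_j)\in H$ and $(u_j,v_{j+1})\in V$ for all
$j\leq m$. By setting $u^i_j=\mu(i-j,j)$, solutions correspond to sequences
\begin{equation}\label{E Diag}
 u^0\vdash u^1\vdash\cdots\qquad\text{with $|u^0|=1$ and infinitely many $u^i$
 ending in $\gamma_0$.}
\end{equation}
For $\gamma\in T\cup\{\#\}$ take propositions $p_\gamma,q_\gamma$, and define
the \emph{instructions} $\push_s(\gamma)=(p_\gamma?)a_s$ and
$\pop_s(\gamma)=b_s(q_\gamma?)$. We write $\push_s(T)$ and $\pop_s(T)$ for the
unions over all tiles. Let
\[
 \varphi_\jump\ =\ \bokz{\Sigma^*}\bigwedge_{\gamma\neq\gamma'}
 \bigl(p_\gamma\to\bokz{J_R}\neg q_{\gamma'}\bigr).
\]
This formula has two properties.
\begin{itemize}
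\item[(J1)] If a path executes instructions from a world satisfying
$\varphi_\jump$, then the two instructions on any short arc name the same
symbol.
\item[(J2)] Consider a tree whose edges carry instructions. Suppose that each
branch can be executed on real stacks, initially empty, and that pushes leaving
the same node name the same symbol. Let $p_\gamma$ hold at the sources of pushes
of $\gamma$, and $q_\gamma$ at the targets of pops of $\gamma$. Then the root
satisfies $\varphi_\jump$.
\end{itemize}
Both reductions use a further proposition $z$ and a formula
\[
 \varphi\ =\ \varphi_\jump\ \wedge\ \diam{\alpha}z\ \wedge\
 \bokz{\Sigma^*}(z\to\diam{\beta}z)
\]
with regular programs $\alpha$ and $\beta$. Every model of $\varphi$ has an
infinite path that executes $\alpha\beta\beta\cdots$ from a world satisfying
$\varphi_\jump$.

\begin{prop}\label{P Loop}
If a discipline $R$ has a loop, then satisfiability of $\pdl+J_R$ is
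$\Sigma^1_1$-hard.
\end{prop}
\begin{pf}
Let $s_0,s_1,\ldots$ be a loop and let $r$ be an even period of it.
Let $u\vdash v$, and put $s=s_i$ and $t=s_{i+1}$. For even $i$, the
\emph{$i$-pass} from $u$ to $v$ is
\[
 \push_t(\#)\,\push_t(v_0)\,\pop_s(u_0)\,\push_t(v_1)\cdots
 \pop_s(u_m)\,\push_t(v_{m+1})\,\pop_s(\#).
\]
For odd $i$ it is the same sequence with both $u$ and $v$ read backwards.
A pass is \emph{good} if $v$ ends in $\gamma_0$. The set $P_i$ of $i$-passes is
regular, because $\vdash$ constrains only neighbouring instructions, and
$P_{i+r}=P_i$. Let $\alpha=\push_{s_0}(\#)\push_{s_0}(T)$. Let $\beta$ describe
the sequences in $(P_0\cdots P_{r-1})^+$ that contain a good pass.

Given (\ref{E Diag}), take the path that pushes $\#u^0$ and then executes the
$i$-pass from $u^i$ to $u^{i+1}$ for $i=0,1,\ldots$. Let $z$ hold after $\alpha$
and after every $r$ passes. By (J2) this is a model of $\varphi$.

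Conversely, consider a path executing $\alpha\beta\beta\cdots$ in a model.
We claim that, before pass $i$, the unmatched pushes are exactly those of the
preceding pass, or those of $\alpha$ if $i=0$. Assume this for $i$. The arcs
from these pushes to the pops of pass $i$ are short by the definition of a
loop. Both the pops, and the pushes in reverse order, list some tiles and then
one $\#$. By (J1) the two lists coincide. This proves the claim for $i+1$, and
it shows that each pass starts from the word that its predecessor produced.
Infinitely many passes are good, so we obtain (\ref{E Diag}).
\qed\end{pf}

\begin{prop}\label{P Comp}
If a discipline $R$ has a comparison, then satisfiability of $\pdl+J_R$ is
$\Sigma^1_1$-hard.
\end{prop}
\begin{pf}
Let $a_s^*a_t^*\{b_s,b_t\}^*\subseteq R$ with $s\neq t$. Let $\mathit{step}$ be
the regular set of all sequences
$\pop_t(v_{m+1})\pop_s(u_m)\pop_t(v_m)\cdots\pop_s(u_0)\pop_t(v_0)$ with
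$u\vdash v$. Define
\begin{align*}
 \mathit{same}&=\Bigl(\bigcup_{\gamma\in T}\pop_s(\gamma)\pop_t(\gamma)\Bigr)^*
   \pop_s(\#)\,\pop_t(\#),\\
 \mathit{prev}&=\pop_s(T)^*\,\pop_s(\#)\ \mathit{step}\ \pop_s(\#)\,\pop_t(\#),\\
 \theta&=\diam{\push_t(\#)\push_t(T)^+}
   \bigl(\diam{\mathit{same}}\true\wedge\diam{\mathit{prev}}\true\bigr),\\
 \alpha&=\push_s(\#)\,\push_s(T),\\
 \beta&=\bigl(\push_s(\#)\push_s(T)^+\theta?\bigr)^*\
   \push_s(\#)\,\push_s(T)^*\,\push_s(\gamma_0)\,\theta?.
\end{align*}
Given (\ref{E Diag}), take a path that pushes $\#u^0\#u^1\cdots$ onto stack $s$,
and let $z$ hold after each $u^i$. After each $u^i$ with $i\geq1$, attach a
branch that pushes $\#u^i$ onto stack $t$ and then forks into executions of
$\mathit{same}$ and $\mathit{prev}$. By (J2) this is a model of $\varphi$.

Conversely, a model has a path pushing some $\#u^0\#u^1\cdots$, where $|u^0|=1$,
infinitely many $u^i$ end in $\gamma_0$, and $\theta$ holds after each $u^i$
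with $i\geq1$. Let $\#v$ be pushed by the witness for $\theta$ after $u^i$.
The two paths from the initial world to the ends of $\mathit{same}$ and
$\mathit{prev}$ obey $R$, so all their arcs are short. By (J1), each group of
pops from one stack up to a $\#$ reads exactly the next word stored there.
Hence $\mathit{same}$ yields $v=u^i$, and $\mathit{prev}$ yields
$u^{i-1}\vdash v$.
\qed\end{pf}

\section{Cutting Words into Pieces}\label{S Pieces}

In this section and the next, $R$ is a discipline with no comparison and no
weak loop. We decompose an arbitrary word $w$ over an $n$-stack alphabet along
its short arcs. The word itself need not obey $R$.

We read $w$ from left to right. We maintain an \emph{active} stack, initially
$1$, and a factorization of the prefix read so far into \emph{pieces} followed
by a \emph{buffer}. The pieces are the nodes of a forest, initially empty.
A short return is \emph{local} if it belongs to the active stack and its call
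lies in the buffer. All other short returns are \emph{remote}. Every letter that
is not a remote return is appended to the buffer. A remote return $d$ of stack
$s$ is processed in two steps.
\begin{enumerate}
\item We call $d$ a \emph{break} if $s$ is not active, or if the buffer contains
a call of a stack $t\neq s$ such that $(s,t)$ is not a transfer. In this case
the contents of the buffer, even if empty, become a new piece, which is the root
of a new tree. The buffer is emptied and $s$ becomes active.
\item Now the call of $d$ lies in some piece $P$. If the buffer holds $x$, we
call $xd$ a \emph{block}. If $d$ is not a break and the last piece is a child of
$P$, then the block \emph{extends} that piece. Otherwise it forms a new piece,
which is a child of $P$. The buffer is emptied.
\end{enumerate}
Every short arc lies within the buffer, lies within a piece, or leads from a
piece to one of its children. The blocks of a non-root piece end in returns of
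one stack, which we call the stack of the piece.

\begin{prop}\label{P Breaks}
There is a number $\kappa$, computable from an automaton for $R$, such that
every factor of $w$ obeying $R$ contains at most $\kappa$ breaks.
\end{prop}
\begin{pf}
Choose $m\geq 1$ such that, for all $s\neq t$, we have
$a_s^ma_t^m(b_sb_t)^m\notin R$, and also $(a_tb_s)^m\notin R$ unless $(s,t)$ is
a transfer. Such an $m$ exists by closure under subwords, and it can be found by
search. Let $F$ be a factor obeying $R$.

A break whose stack is already active is caused by a pair $(s,t)$ that is not a
transfer. The buffers of the breaks in $F$ are disjoint, and all but the first
lie in $F$. So each pair causes at most $m$ breaks in $F$.

It remains to count breaks that change the active stack. For each stack $s$,
let $j_s$ be the last short return of $s$ in $F$ whose call lies before $F$, if
there is one. Cut $F$ after each $j_s$, and let $F'$ be one of the at most $n+1$
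parts. We claim that some factor $G$ obeying $R$ contains $F'$ and the calls of
all short returns in $F'$. If these calls lie in $F$, take $G=F$. Otherwise let
the leftmost one belong to stack $s$. Then $j_s$ is at or after the end of $F'$,
and by nesting the call of $j_s$ is at or before this leftmost call. So the arc
of $j_s$ spans a suitable $G$.

Let $s\neq t$, and suppose that $F'$ contains $3m+1$ pairs of consecutive short
returns, the first of stack $s$ and the second of stack $t$. These pairs are
disjoint. The calls of the first $2m$ pairs contain $a_s^ma_t^m$ or $a_t^ma_s^m$
as a subword, according to which stack reaches $m$ calls first. They are
followed by the other $m+1$ pairs, which contain both $(b_sb_t)^m$ and
$(b_tb_s)^m$. All this lies in $G$, contradicting the choice of $m$.

The active stack is that of the latest short return. Hence it changes at most
$3mn^2+1$ times in $F'$, and $\kappa=mn^2+(n+1)(3mn^2+1)$ suffices.
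\qed\end{pf}

\begin{prop}\label{P Forest}
Every piece has at most $\kappa+1$ children, and every tree has depth at most
$n^2$. Let $\nu=n^2\kappa+1$. The tree created at the $r$-th break receives no
block at or after the $(r+\nu)$-th break.
\end{prop}
\begin{pf}
Let $e(P)$ be the number of breaks up to and including the letter that creates
the piece $P$. Then $P$ is not extended at or after break $e(P)+1$. If $P'$ is a
child of $P$, the breaks numbered $e(P)+1,\ldots,e(P')$ lie within the arc of
the first remote return of $P'$. Proposition \ref{P Breaks} gives
\begin{equation}\label{E Epoch}
 e(P)\leq e(P')\leq e(P)+\kappa.
\end{equation}
From one break until just before the next, all remote returns belong to one
stack. The call of each later one lies before the preceding remote return, so
by nesting the calls move to the left. Those returns whose calls lie in $P$ are
therefore consecutive, and their blocks form one piece. Thus distinct children
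of $P$ have distinct values of $e$, and there are at most $\kappa+1$ of them.

Let $P_0,\ldots,P_h$ be a path starting at a root, and let $s_i$ be the stack of
$P_i$ for $i\geq1$. Let $1\leq i<h$. Some block $xd$ of $P_i$ contains, in $x$,
a call of $s_{i+1}$ that is matched in $P_{i+1}$. By (N), all calls of $s_i$ in
$x$ are matched in $x$, so $s_{i+1}\neq s_i$. As $x$ is nonempty, $d$ is not a
break, so $(s_i,s_{i+1})$ is a transfer. If moreover $i\geq2$, the call of $d$
lies in $P_{i-1}$, and this piece ends in a return of $s_{i-1}$. The short arc
of $d$ then shows that
\[
 a_{s_i}\,b_{s_{i-1}}\,a_{s_{i+1}}\,b_{s_i}\in R.
\]
Consequently a repetition among the pairs $(s_i,s_{i+1})$ would give a weak
loop. Hence $h-1\leq n(n-1)$, and so $h\leq n^2$. The last claim now follows
from~(\ref{E Epoch}).
\qed\end{pf}

\section{Decidability of $\spdl(R)$ without Comparisons and Weak Loops}
\label{S Dec}

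Simple types are built from one ground type $o$. A \emph{recursion scheme}
consists of finitely many typed nonterminals, each defined by a closed simply
typed $\lambda$-term over the nonterminals and over constants of types
$o\to\cdots\to o$, together with a start term of type $o$. Unfolding and
reducing the start term generates a possibly infinite tree of constants.
Allowing $\lambda$-abstractions in the definitions does not change the class of
trees \cite{SaWa16}.

\begin{thm}[\cite{Ong06}]\label{T Ong}
Given a recursion scheme and a sentence of monadic second-order logic (MSO),
it is decidable whether the generated tree satisfies the sentence.
\end{thm}

Fix an $n$-stack alphabet $\Delta$ and finitely many languages
$W_i=\Lsc(M_i)\subseteq\Delta^+$. The \emph{suffix-labelled tree} has node set
$\Delta^*$, and the label of a node $w$ is $\{i\mid w\in\Delta^*W_i\}$.
We shall generate this tree by a scheme. We first express the labels in terms
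of short arcs, then encode each tree of pieces by an expression, and finally
represent these expressions by typed terms.

For each stack $s$, let $O_s$ be the set of words $u$ such that, for a return
$d$ of $s$, the first and last positions of $ud$ form a short arc. This set has
the form $\Lsc(M)$. The automaton pushes a marker onto stack $s$ on the first
letter, never pops it, remembers whether it is on top, and checks
$\act(u)b_s\in R$. A return of $s$ appended to $w$ is short exactly if $w$ has a
suffix in $O_s$, and that suffix begins at its call.

Consider the automata for all $W_i$ and all $O_s$. By marking the symbols pushed
onto an empty stack, we may assume that their states record which stacks are
empty, and that $\bot$ is popped only from a stack recorded as empty. Form their
disjoint union and add a state $\iota$. It has copies of the transitions leaving
initial states. It also has a self-loop on every letter, which for calls and
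returns carries the symbol $\bot$. Let $Q$ be the resulting set of states.

A \emph{labelling} of $w$ is a path of transitions from $\iota$ that reads $w$
and meets the following \emph{symbol conditions}: the two ends of each short arc
carry the same symbol, and all other returns carry $\bot$.

\begin{prop}\label{P Label}
Let $M$ be one of the above automata. Then $w$ has a labelling that leaves
$\iota$ at position $i$ and ends in a final state of $M$ if and only if the
suffix of $w$ starting at $i$ lies in $\Lsc(M)$.
\end{prop}
\begin{pf}
\emph{only-if:} We check along the suffix that the transitions form a run and
that its arcs are short. At a return matched within the suffix, the state
records a nonempty stack. So the symbol is not $\bot$, the arc is short, and the
symbol is the one that was pushed. Any other return carries $\bot$, because it
is not short or because its call is read by a self-loop at $\iota$.

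\emph{if:} Prefix an accepting run by self-loops at $\iota$.
\qed\end{pf}

An \emph{address} is a word of length at most $n^2$ over $[\kappa+1]$. Let $\Ad$
be the set of addresses and $N=|\Ad|$. In a tree of pieces, the root has address
$\varepsilon$ and the $j$-th child of $p$ has address $pj$. An address is even
or odd according to its length. \emph{Layouts} are the expressions
\[
 E\ ::=\ \one\ \mid\ d^p\ \mid\ E\cdot E\ \mid\ \langle c^p,E,d^{p'}\rangle
 \qquad(c,d\in\Delta,\ p,p'\in\Ad).
\]
Here $\one$ is the empty layout and $d^p$ is a letter tagged with an address.
In the last form, $c^p$ and $d^{p'}$ are \emph{linked}. \emph{Track $p$} of a
layout is the word of its letters with tag $p$, read from left to right if $p$
is even and from right to left if $p$ is odd. Accordingly, we define
\[
\begin{array}{lll}
 E\circ_pE'=E\cdot E',\quad&\langle c,E,d\rangle_p=\langle c^p,E,d^p\rangle
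 \quad&\text{for even }p,\\
 E\circ_pE'=E'\cdot E,&\langle c,E,d\rangle_p=\langle d^p,E,c^p\rangle
 &\text{for odd }p.
\end{array}
\]
A \emph{$p$-layout} of a word $x$ has $x$ as track $p$, has no other letters,
and links exactly the short arcs of $x$. A layout \emph{describes} a tree of
pieces if each track is the piece with that address, or is empty if there is
none, and its links are exactly the short arcs in the tree.

Let $p'$ be a child address of $p$, and let $s$ be a stack. The \emph{holes} of
a layout for $(p',s)$ are the unlinked calls of $s$ on track $p$, numbered from
the end of that track. This is the direction in which track $p'$ is read.
To \emph{fill} a hole $c^p$ with a letter $d$ and a layout $X$ means to replace
it by
\[
 X\circ_{p'}\langle c^p,\one,d^{p'}\rangle.
\]

\begin{prop}\label{P Fill}
Let $E$ describe a tree just before it receives a new piece with address $p'$
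and stack $s$. Let $x_1d_1,\ldots,x_id_i$ be the first $i$ blocks of that piece.
For each $j\leq i$, fill the $j$-th hole of $E$ with $d_j$ and a $p'$-layout of
$x_j$. The result describes the tree after these blocks.
\end{prop}
\begin{pf}
The call of $d_j$ lies in the parent piece. By (N) it is the last call of $s$
that is not yet on a short arc, so it is the $j$-th hole. By the order of the
holes, track $p'$ becomes $x_1d_1\cdots x_id_i$. The other tracks do not change.
\qed\end{pf}

The \emph{summary} of a layout consists of the set of its letters and a binary
relation on $Q^\Ad$. A pair $(\xi,\zeta)$ is in this relation if transitions can
be chosen for the letters such that
\begin{itemize}
\item linked letters carry the same stack symbol and unlinked returns carry
$\bot$, and
\item the transitions on track $p$ form a path from $\xi(p)$ to $\zeta(p)$ if $p$
is even, and from $\zeta(p)$ to $\xi(p)$ if $p$ is odd.
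\end{itemize}
There are finitely many summaries, and they can be computed bottom-up.
For $E\cdot E'$ we compose the two relations. For
$\langle c^p,E,d^{p'}\rangle$ we fix the symbol on the link, compose three
relations, and take the union over all symbols.

While reading a word we \emph{store} the $\nu$ most recent trees of pieces, and
\emph{retire} the oldest one when a further tree is created. By Proposition
\ref{P Forest}, a retired tree never receives another block, and so it acquires
no further short arc. The \emph{control state} consists of the active stack,
the list of the address sets of the stored trees, the tree and address of the
last piece (if any), and a set $\Omega$ defined as follows.

Consider assignments of an entry state and an exit state to every stored piece,
and of an entry state to the buffer. Regard each stored piece as one step from
its entry to its exit. The assignment belongs to $\Omega$ if transitions meeting
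the symbol conditions can be chosen for the retired pieces such that, together
with these steps and in the order of the word, they form a path from $\iota$ to
the entry of the buffer. There are finitely many control states.

\begin{prop}\label{P Control}
Suppose we are given the control state after $w$, the summaries of layouts
describing the stored trees, and the summary of an $\varepsilon$-layout of the
buffer. From these we can compute the label of $w$ and, for each $d\in\Delta$,
how $d$ is processed and the control state after $wd$. The control state changes
only if $d$ creates a piece.
\end{prop}
\begin{pf}
No short arc of $w$ joins two trees, or a tree and the buffer. Hence $\Omega$ and
the summaries determine which combinations of entry and exit states, of the
stored pieces and the buffer, occur in labellings of $w$. By Proposition
\ref{P Label} this gives the label of $w$. Using $O_s$, it also tells whether
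$d$ is a short return. If so, the call of $d$ lies in the stored piece or buffer
that such a labelling enters in $\iota$ and leaves in another state. Together
with the letters of the buffer, this decides all cases in Section
\ref{S Pieces}.

It remains to update $\Omega$. A new piece inherits the entry state of the
buffer. Its exit state is arbitrary and becomes the new entry state of the
buffer. Extending the last piece or the buffer leaves $\Omega$ unchanged.
To retire a tree, keep the assignments that are compatible with its summary, and
delete the components of its pieces.
\qed\end{pf}

We turn to typed terms, which we consider up to $\beta\eta$-conversion. We may
use finite sets with case distinction, and finite products. Indeed, the elements
of an $m$-element set are the projections of type $o^m\to o$, and a pair
$(x,y)$ is $\lambda f.fxy$ with result type $o$. Case distinctions and
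projections at higher result types are obtained by passing on the remaining
arguments. For instance, the first projection is
$\lambda u\bar z.\,u(\lambda xy.\,x\bar z)$. We write $\nil$ for an arbitrary
closed term of the required type.

We represent layouts at \emph{ranks} $r=0,\ldots,N$. A value of rank $r+1$ lets
us fill holes one by one, and it supplies the updated layout at rank $r$ after
every step. A whole piece thus costs one rank, however many blocks it has.
Let $\ty T_0$ be the finite type of summaries, and put
\begin{align*}
 \ty G_r&=\Delta\to\ty T_r\to o,\\
 \ty V_r&=(\ty T_r\to\ty G_r\to o)\to(\ty T_r\to\ty T_r)\to
          (\ty T_r\to\ty G_r)\to\ty G_r,\\
 \ty T_{r+1}&=\ty T_r\times\ty V_r^{\,(\Ad\setminus\{\varepsilon\})\times[n]}.
\end{align*}
By induction on $r$ we define closed terms that implement the layout
constructors on $\ty T_r$. Every layout then has a \emph{value} at every rank.
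At rank $0$ the constructors compute summaries. At rank $r+1$, the first
component is obtained by applying the constructor of rank $r$ to the first
components of the arguments. Iterated first projection, written $\dn$, therefore
lowers a value to any required rank.

The component $v_E$ with index $(p',s)$ is defined as follows, where $p$ is the
parent of $p'$, the symbol $\circ$ stands for $\circ_{p'}$, and all layouts on
the right-hand sides are taken at rank $r$.
\begin{itemize}
\item If $E=c^p$ for a call $c$ of stack $s$, then
\[
 v_E\,h\,C\,f=\lambda dX.\ h\,(C\,F)\,(f\,F),\qquad\text{where }
 F=X\circ\langle c^p,\one,d^{p'}\rangle.
\]
\item If $E$ is $\one$ or any other letter, then $v_E\,h\,C\,f=f\,E$.
\item If $E=\langle x,E_1,y\rangle$ for tagged letters $x,y$, then
\[
 v_E\,h\,C\,f=v_{E_1}\,h\,(\lambda Y.\,C\langle x,Y,y\rangle)\,
 (\lambda Y.\,f\langle x,Y,y\rangle).
\]
\item If $E=E_1\circ E_2$, then
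$v_E\,h\,C\,f=v_{E_1}\,h\,(\lambda Y.\,C(Y\circ E_2))\,f'$, where
\[
 f'=\lambda Y_1.\ v_{E_2}\,h\,(\lambda Y.\,C(Y_1\circ Y))\,
 (\lambda Y.\,f(Y_1\circ Y)).
\]
\end{itemize}
Each clause uses only components of the immediate subexpressions and
constructors of rank $r$, so it defines a well-typed closed term. The argument
$C$ rebuilds the surrounding layout, $h$ is called after each filling, and $f$
takes over when $E$ has no hole left.

\begin{prop}\label{P Visit}
Let $E$ have $m$ holes for $(p',s)$. Let $E^i$ result from filling the first $i$
of them with $(d_1,X_1),\ldots,(d_i,X_i)$. For all $h,C,f$ there are terms
$g_0,\ldots,g_m$, where $g_i$ does not depend on the pairs after the $i$-th, such
that
\[
 g_0=v_E\,h\,C\,f,\qquad
 g_{i-1}\,d_i\,X_i=h\,(C\,E^i)\,g_i\quad(1\leq i\leq m),\qquad
 g_m=f\,E^m.
\]
\end{prop}
\begin{pf}
We use induction on $E$. For the first two clauses the statement is the
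definition. For the third it is the induction hypothesis with the modified $C$
and $f$. In the fourth, the $m_1$ holes of $E_1$ precede those of $E_2$. The
hypothesis for $E_1$ gives $g_0,\ldots,g_{m_1}$ with $g_{m_1}=f'E_1^{m_1}$.
By the definition of $f'$, the hypothesis for $E_2$ continues the sequence from
this term and ends with $f\,E^m$.
\qed\end{pf}

\begin{lem}\label{L Scheme}
One can compute a recursion scheme that generates the suffix-labelled tree.
\end{lem}
\begin{pf}
Let $\ty U=\ty T_N^{\Ad}$. A tuple $B$ of this type \emph{represents} a word if
each $B_p$ is the value of a $p$-layout of that word. We use $\one$, letters,
$\circ$, and $\langle c,\cdot,d\rangle$ on $\ty U$ componentwise, taking $d^p$,
$\circ_p$, and $\langle c,\cdot,d\rangle_p$ in component $p$.

For every control state $\sigma$ there is a nonterminal $\Main_\sigma$. The node
$w$ will be generated by a term
\[
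 \Main_\sigma\ \bar Z\ B\ Y\ \ret\ \ext
\]
with $B,Y:\ty U$ and $\ret,\ext:\ty U\to\Delta\to o$ that satisfies the following
invariant.
\begin{itemize}
\item[(I1)] The control state after $w$ is $\sigma$. For each stored tree, the
list $\bar Z$ contains the value of a layout describing it. Its rank is $N$ minus
the number of pieces of the tree.
\item[(I2)] Write the buffer as $y_0c_1y_1\cdots c_\ell y_\ell$, where the $c_j$
are its calls of the active stack that are not yet on a short arc. Then $B$
represents the buffer and $Y$ represents $y_\ell$. If $\ell>0$, then $\ret$ is
the term created in case (a) below when $c_\ell$ was read.
\item[(I3)] If there is a last piece, with address $p'$ and $i$ blocks, then
$\ext=\lambda B'd'.\,g_i\,d'\,(\dn B'_{p'})$. Here $g_i$ is given by Proposition
\ref{P Visit} for the use of case (e) below that created this piece.
\end{itemize}
The start term is $\Main_{\sigma_0}\,\one\,\one\,\nil\,\nil$, where $\sigma_0$ is
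the control state of the empty word.

The definition of $\Main_\sigma$ distinguishes cases on the summaries
$\dn\bar Z$ and $\dn B_\varepsilon$. In each case it outputs the label given by
Proposition \ref{P Control}, as a constant with one argument $\nxt_d$ for every
$d\in\Delta$. Cases that arise from no word are irrelevant, and wherever the
following prescription makes no sense we use $\nil$.
\begin{itemize}
\item[(a)] If $d$ is a call of the active stack, then
$\nxt_d=\Main_\sigma\,\bar Z\,(B\circ d)\,\one\,\ret'\,\ext$, where
\[
 \ret'=\lambda Y'd'.\ \Main_\sigma\,\bar Z\,(B\circ\langle d,Y',d'\rangle)\,
 (Y\circ\langle d,Y',d'\rangle)\,\ret\,\ext.
\]
\item[(b)] If $d$ is a local return, then $\nxt_d=\ret\,Y\,d$.
\item[(c)] If $d$ is any other letter that is appended to the buffer, then
$\nxt_d=\Main_\sigma\,\bar Z\,(B\circ d)\,(Y\circ d)\,\ret\,\ext$.
\item[(d)] If $d$ extends the last piece, then $\nxt_d=\ext\,B\,d$.
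\item[(e)] Otherwise $d$ creates a piece with some address $p'$ and stack $s$.
If $d$ is a break, we first modify the arguments: we drop the retired tree (if
any) from $\bar Z$, add $\dn B_\varepsilon$ at rank $N-1$ as a new tree, and
replace $B$ by $\one$. Let $Z_j$ belong to the tree that receives the piece.
This tree has fewer than $N$ pieces so far, so $Z_j$ has positive rank. Let $v$
be its component $(p',s)$, and let $\sigma'$ be the new control state. We put
\begin{align*}
 h&=\lambda Zg.\ \Main_{\sigma'}\ \bar Z[j:=Z]\ \one\ \one\ \nil\
    \bigl(\lambda B'd'.\,g\,d'\,(\dn B'_{p'})\bigr),\\
 \nxt_d&=v\ h\ (\lambda Z.Z)\ \nil\ d\ (\dn B_{p'}).
\end{align*}
\end{itemize}
These terms are well typed. In particular, in (e) the rank of the $j$-th
argument drops by one, while its tree gains one piece in $\sigma'$.

We check that $\nxt_d$ converts to a term satisfying the invariant for $wd$.
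For (a) and (c) this is immediate. In (b), the call of $d$ is $c_\ell$ by (N).
The buffer has not been emptied since $c_\ell$ was read, so $\sigma$, $\bar Z$,
and $\ext$ are the same as at that time. The term $\ret$ restores the other
arguments of that time and appends $c_\ell y_\ell d$, with its new link, to $B$
and $Y$. This gives (I2).

In (d) and (e), let the block of $d$ be the $i$-th of its piece. Let $E$ be the
layout and $h$ the term used when that piece is created. By (I3) in case (d),
and directly in case (e), we have $\nxt_d=g_{i-1}\,d\,(\dn B_{p'})$. By
Proposition \ref{P Fill}, $E$ has an $i$-th hole and $E^i$ describes the updated
tree. By Proposition \ref{P Visit}, $\nxt_d=h\,E^i\,g_i$. Expanding $h$ gives
(I1)--(I3), with an empty buffer.

By induction on $w$, the generated tree has a node $w$ with the required label
for every $w\in\Delta^*$.
\qed\end{pf}

\begin{thm}\label{T Dec}
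If a discipline $R$ has no comparison and no weak loop, then satisfiability of
$\spdl(R)$ is decidable. The algorithm is uniform in the alphabet and in a finite
automaton for $R$.
\end{thm}
\begin{pf}
Given $\varphi$, take the alphabet $\Delta$ of Section \ref{S Logic}. Apply Lemma
\ref{L Scheme} to the sets $W_\psi^-$ and $W_\psi^+$ of all diamonds $\psi$ whose
program is an MVPA. For these $\psi$, the sets $\Delta^*W_\psi^\pm$ can be read
off the labels. For the other diamonds they are regular, and hence definable in
MSO. Thus the existence of $\tau_\varepsilon$ and $X$ as in Proposition
\ref{P Tree} is expressed by an MSO sentence, which is decided by Theorem
\ref{T Ong}. All constructions were effective in the given data.
\qed\end{pf}

\section{The Dichotomy}\label{S Dichotomy}

By Proposition \ref{P Weak}, a discipline $R(\Mo,k)$ without loops has no weak
loops. Propositions \ref{P Tree}, \ref{P Loop}, and \ref{P Comp} and Theorem
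\ref{T Dec} therefore yield the main result.

\begin{thm}\label{T Main}
Let $n,k\geq1$, let $\Mo$ be a nonempty family of modes over $n$ stacks, and let
$R=R(\Mo,k)$. If $R$ has a comparison or a loop, then satisfiability is
$\Sigma^1_1$-complete for each of $\pdl+J_R$, $\pdl(R)$, and $\spdl(R)$.
Otherwise it is decidable for each of them. Which case applies can be decided
from $\Mo$ and $k$.
\end{thm}

\begin{cor}
Let $n,k\geq1$. For each of the three logics over $R(\Mo,k)$ the following hold.
\begin{enumerate}
\item For the context modes and for the upward modes, satisfiability is
decidable.
\item For the phase modes, and so for $\pdl(k,n)$, satisfiability is decidable if
$k=1$ or $n=1$, and $\Sigma^1_1$-complete otherwise.
\item Let $k\geq3$ and let every $a_s$ belong to some mode. If the stacks can be
renumbered such that every mode is contained in an upward mode, then
satisfiability is decidable. Otherwise it is $\Sigma^1_1$-complete.
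\end{enumerate}
\end{cor}
\begin{pf}
If no mode contains two different returns, then $(b_sb_t)^k\notin R$ for
$s\neq t$, and there is no comparison. If moreover every mode is contained in an
upward mode, then every transfer $(s,t)$ has $s<t$, and there is no loop.
This proves (1) and the positive part of (3).

The phase modes have no comparison for the same reason. A loop needs two stacks,
and it needs $b_{s_0}b_{s_1}\in R$, which for phases requires $k\geq2$.
If $k,n\geq2$, then $1,2,1,2,\ldots$ is a loop. This proves (2).

For the rest of (3), assume that there is neither a comparison nor a loop.
No mode contains two different returns $b_s$ and $b_t$, since
$a_s^*a_t^*\{b_s,b_t\}^*$ would then need only three segments. The transfers form
an acyclic graph, since for $k\geq2$ every cycle of transfers is a loop. Number
the stacks such that $s<t$ for every transfer $(s,t)$. Then a mode containing
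$b_s$ is a subset of $U_s$, and a mode without returns is a subset of $U_1$.
\qed\end{pf}

\end{document}
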